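\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\obs{\mathrm{obs}}
\def\E{\mathbb{E}}
\def\cT{\mathcal{T}}
\def\cD{\mathcal{D}}
\def\cW{\mathcal{W}}
\def\cI{\mathcal{I}}

\title{Exact Confidence Intervals from $O(\log(2/\alpha))$ Randomization Tests in Balanced Completely Randomized Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an experiment with binary outcomes in which a uniformly random half of the $n$ units is treated. The exact $(1-\alpha)$ confidence interval of Rigdon and Hudgens for the average treatment effect inverts two-sided randomization tests of the difference in means. The best known algorithm for it uses $O(n\log n)$ tests. \citet{zhang2026} needs only $O(\log n)$ tests for the balanced Bernoulli and matched-pairs designs, and presents the gap as a separation between designs. We show that this gap disappears at every fixed or polynomially small level. Under balanced complete randomization, $O(\log(2/\alpha))$ tests suffice for all $n$. In particular, a $95\%$ interval never needs more than $115$ tests, and it takes $O(n)$ arithmetic operations. The main step locates the worst-case potential-outcome table on a short explicit list. It rests on an exact representation of the randomization distribution through the Ehrenfest urn.
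\end{abstract}

\section{Introduction}

When outcomes are binary, the random assignment of treatment is enough to give a confidence interval for the average treatment effect that is valid at every sample size \citep{rigdon2015}. A candidate effect is kept if some way of filling in the missing potential outcomes has that effect and passes a randomization test.

The cost lies in finding the filling that is hardest to reject. \citet{zhang2026} shows that under the balanced Bernoulli and matched-pairs designs it is one of two explicit tables, and attributes this to the symmetry and independence of the assignments. Under balanced complete randomization the assignments are dependent, and the known method examines order $n$ tables per candidate.

In this paper, we ask whether the dependence really forces a long search. It does not. The worst table need not be the one of largest variance, but for every plausible candidate it lies on a list whose length does not depend on $n$.

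\subsection{Problem Setup and Background}

There are $n=2m$ units with fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$. Under \emph{balanced complete randomization}, the assignment $Z\in\{0,1\}^n$ is uniform among vectors with $m$ ones, and we observe $Y_i(Z_i)$. The estimand is $\tau=\frac1n\sum_i(Y_i(1)-Y_i(0))$.

Let $N_{yz}$ count the units with observed outcome $y$ and assignment $z$. The test statistic $T$ is the difference in means, which here equals the Horvitz--Thompson estimator. Its observed value satisfies $nT^\obs=2(N_{11}-N_{10})$. The effects that the data allow are
\[
\cT=\{k/n:\ k\in\mathbb Z,\ |k-(N_{11}-N_{10})|\le m\},
\]
and $T^\obs\in\cT$. Logarithms are natural unless a base is shown.

\subsection{Exact Confidence Intervals by Inverting Randomization Tests}

A \emph{completion} imputes the $n$ missing outcomes. If its effect is $\tau_0$, its $p$-value is $\Pr(|T-\tau_0|\ge|T^\obs-\tau_0|)$, computed over a fresh assignment. Let $p_{\max}(\tau_0)$ be the largest $p$-value among completions with effect $\tau_0$. For $\alpha\in(0,1)$, the set
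\[
\cI_\alpha=\{\tau_0\in\cT:\ p_{\max}(\tau_0)\ge\alpha\}
\]
covers $\tau$ with probability at least $1-\alpha$. By one \emph{randomization test} we mean the evaluation of $\Pr(|T-\tau_0|\ge x)$ for one table of potential outcomes and one threshold $x$.

\subsubsection{Previous Works}

\citet{rigdon2015} compute $\cI_\alpha$ with $O(n^4)$ tests. For equal arms, \citet{li2016} prove that $\cI_\alpha$ is an interval and use $O(n^2)$ tests. \citet{aronow2025} reduce this to $O(n\log n)$ by a binary search over $\tau_0$, with $O(n)$ tests for each value. This is the best earlier bound that we know. For the balanced Bernoulli and matched-pairs designs, \citet{zhang2026} uses $O(\log n)$ tests and $O(n\log^2n)$ time.

Other recent work saves computation by changing the procedure. \citet{sudijono2026} show that with equal arms a single Fisher randomization test is valid for the hypothesis $\tau=0$. \citet{wilson2026} computes a Bonferroni-type interval for matched pairs from logarithmically many binomial tails. \citet{sandoval2026} and \citet{freidling2026} build intervals from concentration inequalities. None of these computes $\cI_\alpha$.

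\subsection{Our Results}

All results concern balanced complete randomization and the set $\cI_\alpha$ above. Put
\[
q_\alpha=\lceil 2\log(2/\alpha)\rceil,\qquad r_\alpha=\lceil\log_2(41\alpha^{-3/2})\rceil .
\]

\begin{theorem}\label{thm:tests}
For every even $n$, all observed data and every $\alpha\in(0,1)$, the set $\cI_\alpha$ can be constructed with at most $2q_\alpha+7r_\alpha+15$ randomization tests. For $\alpha=0.05$ this number is $115$.
\end{theorem}

No test is needed when $\alpha\le2^{-n}$, because then $\cI_\alpha=\cT$. So the count is $O(\min\{n,\log(2/\alpha)\})$, which improves on $O(n\log n)$ at every level. It is $O(\log n)$ whenever $\alpha\ge n^{-C}$ for a constant $C$. We do not match the $O(\log n)$ bound of \citet{zhang2026} at smaller levels, and we do not treat unequal arms.

\citet{zhang2026} also states an $\Omega(\log n)$ lower bound for every design. That argument counts one-bit queries and regards every position of an endpoint as possible in advance. It does not apply at a fixed level, where the data confine each endpoint to a bounded number of positions (Corollary~\ref{cor:undecided}).

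The core of the paper is the following description of the worst case.

\begin{theorem}\label{thm:list}
Let $\tau_0\in\cT$ and $t=n|T^\obs-\tau_0|$. Then $p_{\max}(\tau_0)$ is attained on an explicit list of at most $11+\lceil t^2/(n+2)\rceil$ tables.
\end{theorem}

Every candidate with $t^2/(n+2)>q_\alpha$ is rejected, so at the $95\%$ level no list longer than $19$ is needed.

The difficulty is absent from the independent designs. There the variance of $T$ is linear in the table counts, and moves that raise it also raise the $p$-value, apart from a parity exception. Under complete randomization the variance is quadratic. When successes are rare, it peaks inside an edge of the feasible region, at a point that no symmetry singles out. Near that point the $p$-values of neighboring tables are almost equal. We order them by tracking a ratio of probabilities along an Ehrenfest urn.

\begin{theorem}\label{thm:time}
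In the unit-cost RAM model, with the constants that depend only on $\alpha$ given, $\cI_\alpha$ can be constructed in time $O(n\log(2/\alpha))$.
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:screen} narrows down the candidates that need testing. Section~\ref{sec:list} proves Theorem~\ref{thm:list}. Section~\ref{sec:alg} gives the algorithm and proves Theorems~\ref{thm:tests} and~\ref{thm:time}. Three proofs are deferred to Appendix~\ref{sec:app}.

\section{Binary Search and Screening by the Variance}\label{sec:screen}

Let $v_{yy'}$ count the units with $(Y_i(1),Y_i(0))=(y,y')$. We record a \emph{table} as
\[
(a,b,c)=(v_{11},\ v_{10}+v_{01},\ v_{00}).
\]
For nonnegative integers $a,b,c$ with even sum, let $\xi$ be uniform among the sign vectors of length $a+b+c$ that sum to zero. Let $S_{a,b,c}$ be the sum of its first $a$ entries minus the sum of its last $c$ entries, and put
\[
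P_t(a,b,c)=\Pr(|S_{a,b,c}|\ge t).
\]
The law of $S_{a,b,c}$ is symmetric about $0$ and is unchanged when $a$ and $c$ are swapped. Its values have the parity of $a+c$.

Throughout, $k=n\tau_0$ and $t=|nT^\obs-k|$. With $\xi_i=2Z_i-1$, a completion with effect $\tau_0$ satisfies
\begin{equation}\label{eq:centered}
n(T-\tau_0)=\sum_i\xi_i\,(Y_i(1)+Y_i(0)-1).
\end{equation}
Its $p$-value is therefore $P_t(a,b,c)$, and $t\equiv k\equiv b\equiv a+c\pmod2$. In particular, the $p$-value is $1$ if $t\le1$. The variance of \eqref{eq:centered} is
\begin{equation}\label{eq:var}
\sigma^2=\frac{n(a+c)-(c-a)^2}{n-1}.
\end{equation}

Changing one potential outcome changes exactly one of $a$ and $c$ by one. It changes \eqref{eq:centered} by $\pm1$ for every assignment, and it changes \eqref{eq:var} by at most $(3n-1)/(n-1)\le5$.

\begin{lemma}[\citealp{li2016}]\label{lem:mono}
On each side of $T^\obs$, the function $p_{\max}$ is nonincreasing in $t$.
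\end{lemma}

\begin{proof}
Changing one imputed outcome moves $k$ one step toward $nT^\obs$. This lowers $t$ by one and lowers the absolute value of \eqref{eq:centered} by at most one.
\end{proof}

Let $z>0$ be the two-sided standard normal critical value at level $\alpha$, and let $\rho=9\alpha^{-3/2}$. The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:screen}
Consider a table of size $n$ with variance $\sigma^2$, and let $t>0$. If $t\le z\sigma-\rho$, then $P_t\ge\alpha$. If $t\ge z\sigma+\rho$ or $t^2>q_\alpha(n+2)$, then $P_t<\alpha$.
\end{lemma}

Let $\sigma_*(k)^2$ be the largest variance among completions with effect $k/n$. Call $k$ \emph{undecided} if
\[
t\ge2,\qquad t^2\le q_\alpha(n+2),\qquad |t-z\sigma_*(k)|<\rho .
\]
Every other candidate is settled by Lemma~\ref{lem:screen} or by $t\le1$.

\begin{corollary}\label{cor:undecided}
Each side of $nT^\obs$ has at most $2^{r_\alpha}-1$ undecided candidates.
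\end{corollary}

\begin{proof}
Any completion can be moved to an adjacent effect in $\cT$ by changing one imputed outcome. Hence $|\sigma_*(k)^2-\sigma_*(k')^2|\le5|k-k'|$. If two undecided candidates on the same side are $D$ apart, then
\[
D<2\rho+z\sqrt{5D}\le2\rho+D/2+5z^2/2 .
\]
So there are at most $4\rho+5z^2+1$ of them. Finally, $5z^2\le10\log(1/\alpha)\le3\alpha^{-3/2}$, which gives $4\rho+5z^2+2\le41\alpha^{-3/2}$.
\end{proof}

\section{Computing $p_{\max}(\tau_0)$ from a Short List of Tables}\label{sec:list}

\subsection{Monotonicity Properties of the Tail Probability}

The following comparisons drive the search. Part (i) is the monotonicity property behind the algorithm of \citet{aronow2025}, which we reprove along the way. Part (iv) is the main new step.

\begin{proposition}\label{prop:compare}
Let $a+b+c=n-2$, let $t\ge2$ with $t\equiv a+c\pmod2$, and let $q\ge t^2/(n+2)$.
\begin{enumerate}
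\item[(i)] If $b\ge1$, then $P_t(a+1,b,c+1)\ge P_t(a,b+2,c)$.
\item[(ii)] If $a\le c$, then $P_t(a+2,b,c)\ge P_t(a,b,c+2)$.
\item[(iii)] If $b\ge1$ and $c<m$, then $P_t(a,b,c+2)\ge P_t(a,b+2,c)$.
\item[(iv)] If $b\ge3$, then
\begin{align*}
P_t(a,b,c+2)&\ge P_t(a,b+2,c)&&\text{when } c-a\le m-9-2q,\\
P_t(a,b,c+2)&\le P_t(a,b+2,c)&&\text{when } c-a\ge m+5 .
\end{align*}
\end{enumerate}
\end{proposition}

Part (ii) moves two units because the analogous move of one unit can fail. For example, take $(N_{11},N_{01},N_{10},N_{00})=(1,2,1,2)$ and $\tau_0=1/3$, so that $t=2$. The feasible table of largest variance is $(2,2,2)$, with $p$-value $12/20$. The feasible table $(1,2,3)$ has $p$-value $14/20$.

\subsubsection{Two Exact Identities}

Introduce the Laurent polynomials
\begin{gather*}
A=xy+(xy)^{-1},\qquad B=y+y^{-1},\qquad C=x/y+y/x,\\
u=x+x^{-1},\qquad \delta=x-x^{-1},\qquad \eta=y-y^{-1}.
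\end{gather*}
They satisfy
\begin{equation}\label{eq:algebra}
A+C=uB,\qquad A-C=\delta\eta,\qquad AC-B^2=\delta^2 .
\end{equation}
Let $F(a,b,c)=[y^0]A^aB^bC^c$. This equals $\E\,x^{S_{a,b,c}}$ times the number of balanced sign vectors. For the fixed threshold $t$, define
\[
e(a,b,c)=\Pr(S_{a,b,c}=t-2)-\Pr(S_{a,b,c}=t).
\]
Below, a term with a negative argument always has coefficient zero and is omitted.

\begin{lemma}\label{lem:diff}
Let $a+b+c=n-2$ and $t\equiv a+c\pmod 2$ with $t\ge2$. Then
\begin{align}
P_t(a+1,b,c+1)-P_t(a,b+2,c)&=\frac{m\,e(a,b,c)}{n-1},\label{eq:diag}\\
P_t(a,b,c+2)-P_t(a,b+2,c)&=\frac{(m-c-1)\,e(a,b,c)+a\,e(a-1,b,c+1)}{n-1}.\label{eq:edge}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:algebra}, $F(a+1,b,c+1)-F(a,b+2,c)=\delta^2F(a,b,c)$.

Let $\partial=y\,\partial/\partial y$. Then $\partial B=\eta$, $B\,\partial A=\eta A+2\delta$ and $B\,\partial C=\eta C-2\delta$. The constant term in $y$ of $\partial(A^aB^{b+1}C^{c+1})$ vanishes, so
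\[
[y^0]\,A^aB^bC^{c+1}\Bigl(n\eta+\frac{2a\delta}{A}-\frac{2(c+1)\delta}{C}\Bigr)=0 .
\]
Multiplying by $\delta/n$ and using $\delta\eta=A-C$ gives
\[
F(a+1,b,c+1)-F(a,b,c+2)=\frac{\delta^2}{m}\bigl((c+1)F(a,b,c)-aF(a-1,b,c+1)\bigr).
\]
Subtract this from the first identity. If $f$ has only exponents of the parity of $t$, the coefficients of $\delta^2f$ at exponents $\ge t$ sum to $[x^{t-2}]f-[x^t]f$. Both claims now follow from symmetry and $2\binom{n-2}{m-1}/\binom nm=m/(n-1)$.
\end{proof}

For $\nu\ge0$ and $b\ge2$, let $K_b$ be the following lazy Ehrenfest kernel on $\{0,\dots,\nu\}$. With $\epsilon=1/(2(\nu+b-1))$, it moves from $j$ to $j-1$ with probability $\epsilon j$, moves to $j+1$ with probability $\epsilon(\nu-j)$, and otherwise stays at $j$.

\begin{lemma}\label{lem:urn}
Let $b\ge2$ with $\nu+b$ even, and let $j'$ be drawn from $K_b(j,\cdot)$. Then $S_{j,b,\nu-j}$ has the same law as $S_{j',b-2,\nu-j'}$.
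\end{lemma}

\begin{proof}
Write $c=\nu-j$ and $\psi(a,b,c)=\E\,x^{S_{a,b,c}}$. We use the standard device of generating a balanced assignment through pairs. Pair one of the $b$ middle units with a uniformly chosen other unit, give the two opposite signs by a fair coin, and assign the rest in a uniform balanced way. The result is uniform, so
\[
(\nu+b-1)\psi(j,b,c)=\tfrac u2\bigl(j\,\psi(j-1,b-1,c)+c\,\psi(j,b-1,c-1)\bigr)+(b-1)\psi(j,b-2,c).
\]
Since $uB=A+C$,
\begin{align*}
u\,\psi(j-1,b-1,c)&=\psi(j,b-2,c)+\psi(j-1,b-2,c+1),\\
u\,\psi(j,b-1,c-1)&=\psi(j,b-2,c)+\psi(j+1,b-2,c-1).
\end{align*}
Substituting gives the claim.
\end{proof}

\subsubsection{Propagating Ratio Bounds along the Urn}

Fix $\nu\equiv t\pmod 2$. For $b\equiv\nu\pmod2$, put $g_b(j)=e(j,b,\nu-j)$, and write $\nabla g(j)=g(j)-g(j-1)$. Then $g_b(j)=g_b(\nu-j)$, and Lemma~\ref{lem:urn} gives $g_b=K_bg_{b-2}$.

For small $b$ there are product formulas. They yield the next lemma, which is proved in Appendix~\ref{sec:app}.

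\begin{lemma}\label{lem:base}
We have $g_b\ge0$ for $b\in\{1,2\}$. For $b\in\{3,4\}$ and $1\le j\le\nu/2$,
\[
-\frac6j\,g_b(j)\le\nabla g_b(j)\le\varphi(j)\,g_b(j),\qquad
\varphi(j)=\min\Bigl\{1,\ \frac{t(t+2)}{4(j+1)(j+2)}+\frac9\nu\Bigr\}.
\]
\end{lemma}

It follows that $g_b\ge0$ for all $b\ge1$. For $b\ge3$, let $b_0\in\{3,4\}$ have the parity of $b$. Let $X$ be the state reached from $a$ by successive steps of $K_b,K_{b-2},\dots,K_{b_0+2}$, with $X=a$ if $b=b_0$.

\begin{lemma}\label{lem:propagate}
For $b\ge3$ and $1\le a\le\nu/2$,
\[
-\frac6a\,g_b(a)\le\nabla g_b(a)\le g_b(a)\;\E\,\varphi(\min\{X,\nu-X\}).
\]
\end{lemma}

\begin{proof}
Identify $j$ with $\nu-j$. Each kernel becomes a birth--death kernel $K$ on $\{0,\dots,J\}$, where $J=\lfloor\nu/2\rfloor$. For $j<J$, its up and down probabilities are $U_j=\epsilon(\nu-j)$ and $D_j=\epsilon j$. At the top, $U_J=0$, and $D_J$ is $\epsilon\nu$ for even $\nu$ and $\epsilon J$ for odd $\nu$. Thus $U_j$ is nonincreasing, $D_j$ is nondecreasing, and $U_j+D_j\le\frac12$. For $1\le j\le J$,
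\begin{equation}\label{eq:grad}
\nabla Kg(j)=D_{j-1}\nabla g(j-1)+(1-U_{j-1}-D_j)\nabla g(j)+U_j\nabla g(j+1),
\end{equation}
and all three coefficients are nonnegative. We show that $K$ carries each bound forward. Let $g\ge0$.

\emph{Lower bound.} Suppose $i\nabla g(i)\ge-6g(i)$ for $1\le i\le J$. Since $D_{j-1}=\epsilon(j-1)$ and $\epsilon j\le D_j$, equation \eqref{eq:grad} gives
\[
j\nabla Kg(j)\ge-6\bigl(D_jg(j-1)+(1-U_j-D_j)g(j)+U_jg(j+1)\bigr)=-6Kg(j).
\]

\emph{Upper bound.} Suppose $\nabla g\le\phi g$ on $\{1,\dots,J\}$, where $\phi$ is nonincreasing on $\{0,\dots,J\}$ with values in $[0,1]$. By \eqref{eq:grad}, $K\phi$ is also nonincreasing. We claim that $\nabla Kg\le(K\phi)(Kg)$, which is equivalent to
\[
\Lambda(g):=Kg(j-1)-(1-K\phi(j))\,Kg(j)\ge0\qquad(1\le j\le J).
\]
This is clear if $K\phi(j)=1$. Otherwise $\phi(\min\{j+1,J\})<1$. Define $\tilde g$ on $\{j-2,\dots,j+1\}\cap\{0,\dots,J\}$ by
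\[
\tilde g(j)=g(j),\qquad \tilde g(i-1)=(1-\phi(i))\,\tilde g(i).
\]
By the hypothesis, $\tilde g\le g$ at $j-2$ and $j-1$, and $\tilde g\ge g$ at $j+1$.

In $\Lambda$, the coefficient of $g(j-2)$ is nonnegative. So is that of $g(j-1)$, which is at least $1-U_{j-1}-D_{j-1}-D_j\ge0$. The coefficient of $g(j+1)$ is nonpositive. Hence $\Lambda(g)\ge\Lambda(\tilde g)$. Since $\nabla\tilde g=\phi\tilde g\ge0$, equation \eqref{eq:grad} gives
\[
\nabla K\tilde g(j)\le K(\phi\tilde g)(j)\le K\phi(j)\,K\tilde g(j).
\]
The last step is Chebyshev's covariance inequality, as $\phi$ is nonincreasing and $\tilde g$ is nondecreasing. So $\Lambda(\tilde g)\ge0$.

Induction from Lemma~\ref{lem:base} gives the lower bound, and the upper bound with the function $K_b\cdots K_{b_0+2}\,\varphi$. Its value at $a$ is the stated expectation.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $b\ge3$, $1\le a\le\nu/2$ and $\mu=\E X$. Then
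\[
a+\frac{(\nu-2a)(b-b_0)}{4(\nu+b)}\le\mu\le\frac\nu2,\qquad
\E\,\varphi(\min\{X,\nu-X\})\le\frac9\nu+\frac{t(t+2)}4\Bigl(\frac1{\mu^2}+\frac1{(\nu-\mu)^2}\Bigr).
\]
\end{lemma}

\begin{proof}
A step of $K_{b'}$ multiplies the mean of $\nu-2j$ by $(\nu+b'-2)/(\nu+b'-1)$. The square of this factor is at most $(\nu+b'-2)/(\nu+b')$. So the product $\Pi$ of the factors satisfies $\Pi^2\le(\nu+b_0)/(\nu+b)$. The bounds on $\mu$ follow from $\mu=a+(\nu-2a)(1-\Pi)/2$ and $1-\Pi\ge(1-\Pi^2)/2$.

Next, a step of $K_{b'}$ acts on the binary form $\E\,x^jy^{\nu-j}$ as the operator
\[
\epsilon\bigl(2b'-2+(x+y)(\partial_x+\partial_y)\bigr).
\]
In the coordinates $\lambda=x+y$ and $\lambda'=x-y$, it maps $f$ to $2\epsilon\,\lambda^{2-b'}\partial_\lambda(\lambda^{b'-1}f)$. By Rolle's theorem, this preserves the property of being a product of real linear forms. The initial form $x^ay^{\nu-a}$ has that property. Hence $\E\,x^X$ has only real zeros, and $X$ is a sum of independent Bernoulli variables. Therefore
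\[
\E\frac1{(X+1)(X+2)}=\int_0^1x\,\E(1-x)^X\,dx\le\int_0^\infty x\exp(-\mu x)\,dx=\frac1{\mu^2}.
\]
The same argument applies to $\nu-X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Part (ii) is proved in Appendix~\ref{sec:app}. Parts (i) and (iii) follow from Lemma~\ref{lem:diff}, because $e\ge0$ when $b\ge1$.

For (iv), put $\nu=a+c$ and $d=c-a$. The numerator of \eqref{eq:edge} is
\begin{equation}\label{eq:sign}
(m-d-1)\,g_b(a)-a\nabla g_b(a).
\end{equation}
If $d\ge m+5$, this is nonpositive. That is immediate for $a=0$, and follows from the lower bound in Lemma~\ref{lem:propagate} for $a\ge1$.

Now let $d\le m-9-2q$. By (iii), we may assume $c\ge m$. Then $a\ge9$, $d\ge0$ and $b\le m$. From $(m-d)(m-(b-4))\ge0$ and $d+b=2m-2a-2$, we get $d(b-4)\ge m(m-2a-6)$. Also $(b-b_0)/(\nu+b)\ge(b-4)/n$. Lemma~\ref{lem:moment} thus gives
\[
\mu\ge a+\frac{d(b-4)}{8m}\ge\frac{m+6(a-1)}8,\qquad\text{so}\qquad
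\mu^2\ge\frac{3m(a-1)}8\ge\frac{ma}3 .
\]
Moreover, $(\nu-\mu)^2\ge\nu^2/4\ge(m+a)^2/4\ge ma$. By Lemmas~\ref{lem:propagate} and~\ref{lem:moment},
\[
a\nabla g_b(a)\le\Bigl(\frac92+\frac{t(t+2)}m\Bigr)g_b(a).
\]
Since $d\ge0$, we have $t^2\le2q(m+1)\le(m-9)(m+1)\le m^2$. Hence
\[
\frac{t(t+2)}m=\frac{t^2}{m+1}+\frac{t^2}{m(m+1)}+\frac{2t}m\le2q+3 .
\]
As $m-d-1\ge2q+8$, the expression \eqref{eq:sign} is nonnegative.
\end{proof}

\subsection{Finding the Maximum $p$-Value}\label{sec:max}

Let $s=N_{11}+N_{10}$ be the number of observed successes. Swapping the outcome labels negates the effect and preserves $p$-values, so we assume $s\le m$.

A count vector arises from a completion if and only if
\begin{gather*}
v_{11}+v_{10}\ge N_{11},\quad v_{01}+v_{00}\ge N_{01},\quad v_{11}+v_{01}\ge N_{10},\quad v_{10}+v_{00}\ge N_{00},\\
v_{11}\le N_{11}+N_{10},\quad v_{10}\le N_{11}+N_{00},\quad v_{01}\le N_{01}+N_{10},\quad v_{00}\le N_{01}+N_{00}.
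\end{gather*}
These are Hall's conditions for matching observed cells to types, in the form used by \citet[Section 3.2]{zhang2026}. Put $w=|N_{11}-N_{10}-k|$ and substitute $v_{10}=(b+k)/2$ and $v_{01}=(b-k)/2$. A table is then feasible for $k$ if and only if $a+c\equiv k\pmod2$ and
\begin{equation}\label{eq:feasible}
0\le a\le s,\quad 0\le c\le n-s,\quad t\le a+c\le n-|k|,\quad w-s\le c-a\le n-s-w .
\end{equation}
A feasible table with $b=0$ exists only for $k=0$, and it is $(s,0,n-s)$.

Let $M=n-|k|$ if $k\ne0$, and $M=n-2$ if $k=0$. Feasible tables with $b\ge1$ have $a+c\le M$. For $d\equiv k\pmod2$, let $v(d)$ be the table with
\[
c-a=d,\qquad a=\min\{s,\ (M-d)/2,\ n-s-d\}.
\]
Let $\cD$ be the set of $d$ for which $v(d)$ is feasible. Since $t\le s+w$, condition \eqref{eq:feasible} shows that $\cD$ is empty if $t>M$, and that otherwise
\[
\cD=\bigl\{d\equiv k\!\!\pmod 2:\ \max\{w-s,-M\}\le d\le\min\{n-s-w,M\}\bigr\}.
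\]
Put $d_0=M-2s$ and $d_1=2(n-s)-M$. The table $v(d)$ has
\[
a=s\ \text{ for } d\le d_0,\qquad a+c=M\ \text{ for } d_0\le d\le d_1,\qquad c=n-s\ \text{ for } d\ge d_1 .
\]
Split $\cD$ into $\cD_+=\{d\in\cD:d\ge d_0\}$ and $\cD_-=\{d\in\cD:d<d_0\}$.

For an integer $q\ge t^2/(n+2)$, define the \emph{window} $\cW_q=\{m-8-2q,\dots,m+6\}$. The \emph{list} for $k$ consists of:
\begin{enumerate}
\item the table $(s,0,n-s)$, if $k=0$;
\item the tables $v(d)$ for the two elements of $\cD_+$ nearest to $0$, with ties broken arbitrarily (or all of $\cD_+$ if it has fewer than two elements);
\item the tables $v(d)$ for $d\in\cD_-\cap\cW_q$, or, if this set is empty and $\cD_-$ is not, for the element of $\cD_-$ nearest to $m$.
\end{enumerate}
The list has at most $1+2+(8+q)$ entries. Theorem~\ref{thm:list} therefore follows from the next lemma.

\begin{lemma}\label{lem:list}
For every integer $q\ge t^2/(n+2)$, some table on the list attains $p_{\max}(\tau_0)$.
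\end{lemma}

\begin{proof}
We may assume $t\ge2$. Take a feasible table with $b\ge1$, and raise $a$ and $c$ together until it becomes $v(c-a)$. Every intermediate table is feasible with $b\ge1$. By Proposition~\ref{prop:compare}(i), the $p$-value does not decrease. So it suffices to maximize $P_t(v(d))$ over $\cD_+$ and over $\cD_-$.

Among the maximizers in $\cD_+$, choose $d$ with $|d|$ smallest. Note that $d_1\ge1$, and that $d_1\ge2$ when $k$ is even. There are three cases.
\begin{itemize}
\item Suppose $d>d_1$. If $d-2\in\cD_+$, moving to it adds two to $a$, keeps $c$ fixed and ends with $a\le s\le m$. By (iii), with $a$ and $c$ exchanged, the $p$-value does not decrease. This contradicts the choice of $d$, so $d=\min\cD_+$.
\item Suppose $d\le d_1$ and $|d|\ge3$. Let $d'=d-4\,\mathrm{sign}(d)$, so that $|d'|<|d|$ and $d'\le d_1$. If $d'\in\cD_+$, both tables have $a+c=M$, and (ii) gives $P_t(v(d'))\ge P_t(v(d))$. Hence $d'\notin\cD_+$, and $d$ is one of the two elements nearest to $0$.
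\item Suppose $d\le d_1$ and $|d|\le2$. Then $d$ is listed unless $|d|=2$ and the tie was broken in favor of $-d$. In that case $v(d)$ and $v(-d)$ differ by swapping $a$ and $c$, so their $p$-values agree.
\end{itemize}

For $d\in\cD_-$, we have $v(d)=(s,\,n-2s-d,\,s+d)$, and its middle entry is at least $3$. By (iv), a step within $\cD_-$ from a point outside $\cW_q$ toward $\cW_q$ does not decrease the $p$-value. The maximum over $\cD_-$ is thus attained in item 3.
\end{proof}

For example, let $(N_{11},N_{01},N_{10},N_{00})=(120,380,80,420)$ and $\tau_0=0.03$. Then $t=50$ and we may take $q=3$. The set $\cD$ has $491$ elements, and the list keeps $13$ of them: $d=486,488,\dots,506$ and $d=570,572$.

\section{Fast Exact Confidence Set Construction}\label{sec:alg}

The tables in the window do not depend on $\tau_0$, so they can be processed once. Define the \emph{critical value} of a table as the largest $t\equiv a+c\pmod2$ with $P_t(a,b,c)\ge\alpha$. We obtain each critical value from the previous one, in the spirit of the boundary walk of \citet{li2016}. Take $q=q_\alpha$.

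\paragraph{Algorithm.}
\begin{enumerate}
\item If $\alpha\le2^{-n}$, return $\cT$.
\item Compute $\sigma_*(k)$ for every candidate. Settle all candidates that are not undecided.
\item Compute the critical values of the tables $(s,\,n-2s-d,\,s+d)$ with $d\in\cW_q$ and nonnegative entries.
\item On each side of $nT^\obs$, run a binary search over the undecided candidates. Decide each probed candidate from its list. For tables covered by Step 3, compare $t$ with the stored critical value.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
The observed assignment contributes to every $p$-value, so every $p$-value exceeds $2^{-n}$. This justifies Step 1. The other steps are correct by Lemmas~\ref{lem:mono}, \ref{lem:screen} and~\ref{lem:list}. Steps 1 and 2 use no tests.

Step 3 involves at most $15+2q$ tables. For the first, Lemma~\ref{lem:screen} leaves at most $\rho+1$ thresholds of the right parity in doubt. A binary search finds its critical value with at most $r_\alpha$ tests. Consecutive tables differ in one unit, so their statistics can be coupled to differ by exactly one. Their critical values have opposite parity and therefore also differ by exactly one. A single test decides the direction. So Step 3 uses at most $r_\alpha+14+2q$ tests.

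By Corollary~\ref{cor:undecided}, Step 4 makes at most $2r_\alpha$ probes. Each needs at most two tests for item 2 of the list and one for item 3. Item 1 is tested at most once overall. The total is at most $2q+7r_\alpha+15$. For $\alpha=0.05$, we have $q=8$ and $r_\alpha=12$.
\end{proof}

Step 3 uses thresholds that need not be observed ones. If only $p$-values of completions at the observed data are allowed, omit Step 3 and test whole lists. The count becomes $2r_\alpha(q_\alpha+11)$, which is still independent of $n$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
For fixed $c-a$, the variance \eqref{eq:var} increases with $a+c$. So $\sigma_*(k)$ is attained at some $v(d)$ or at the table in item 1. On each of the three ranges of $d$, the variance of $v(d)$ is a concave quadratic in $d$. Hence Step 2 takes $O(n)$ time.

It remains to perform one test in $O(n)$ time. Suppose $i$ of the first $a$ units and $j$ of the middle $b$ units are treated. Then $S_{a,b,c}=4i+2j-2a-b$. Given $i$, the count $j$ is distributed as $H_{m-i}$, where $H_r$ is the number of marked items in $r$ draws without replacement from $b+c$ items, $b$ of them marked. Thus
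\[
P_t(a,b,c)=2\sum_i\frac{\binom ai\binom{b+c}{m-i}}{\binom nm}\Pr\Bigl(H_{m-i}\ge\frac{t+2a+b}2-2i\Bigr).
\]
We have $\Pr(H_r\ge j)-\Pr(H_{r-1}\ge j)=(j/r)\Pr(H_r=j)$. So consecutive tails in this sum differ by three explicit terms, and each term costs $O(1)$ given a table of factorials. Finally, $q_\alpha=O(n)$ after Step 1, so the look-ups for one probe also take $O(n)$ time.
\end{proof}

\appendix

\section{Missing Proofs}\label{sec:app}

\subsection{Missing Proofs in Section \ref{sec:screen}}

We use three published results.
\begin{itemize}
\item \citet{serfling1974}: the sum of $m$ draws without replacement from $n$ numbers in $[-1,1]$ exceeds its mean by at least $x>0$ with probability at most $\exp\bigl(-x^2/(2m(1-\frac{m-1}n))\bigr)$.
\item The Grace--Walsh--Szeg\H{o} theorem: a symmetric multi-affine polynomial, evaluated at points of an open half-plane, takes a value that it also takes with all arguments equal to one point of that half-plane.
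\item \citet{shevtsova2010}: a sum of independent centered variables $X_i$ with total variance $\sigma^2>0$, once standardized, is within $0.56\,\sigma^{-3}\sum_i\E|X_i|^3$ of the standard normal law in Kolmogorov distance.
\end{itemize}
The factorization step below follows \citet{lebowitz2016}.

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Put $y_i=Y_i(1)+Y_i(0)-1$ and $R=\sum_{i:Z_i=1}(y_i+1)$. Then $S_{a,b,c}=2(R-\E R)$. Serfling's inequality gives $P_t\le2\exp(-t^2/(2(n+2)))$, which is less than $\alpha$ if $t^2>q_\alpha(n+2)$.

The polynomial $\E\,\zeta^R$ is a positive multiple of $\zeta^m$ times the $m$th elementary symmetric polynomial in $\zeta^{y_1},\dots,\zeta^{y_n}$. If $\operatorname{Re}\zeta>0$, all these arguments have positive real part, so $\E\,\zeta^R\ne0$ by Grace--Walsh--Szeg\H{o}. The polynomial therefore splits into factors of degree at most two with nonnegative coefficients. Hence $S_{a,b,c}$ is distributed as a sum of independent centered variables bounded by $4$. Let $\Psi$ be the two-sided standard normal tail. For $\sigma>0$, we obtain
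\[
|P_t-\Psi(t/\sigma)|\le4.48/\sigma .
\]
We also use that $(\log\Psi)'\le-\sqrt{2/\pi}<-0.79$ on $[0,\infty)$.

If $0<t\le z\sigma-\rho$, then $\Psi(t/\sigma)\ge\alpha(1+0.79\rho/\sigma)\ge\alpha+7/\sigma$, so $P_t\ge\alpha$.

Now let $t\ge z\sigma+\rho$. If $\sigma<9/\alpha$, Chebyshev's inequality gives $P_t\le\sigma^2/\rho^2<\alpha$. Otherwise $x=9/(\alpha\sigma)$ is at most $1$, and $t/\sigma\ge z+x$. Then
\[
\Psi(t/\sigma)\le\alpha\exp(-0.79x)\le\alpha(1-x/2)=\alpha-4.5/\sigma ,
\]
so again $P_t<\alpha$.
\end{proof}

\subsection{Missing Proofs in Section \ref{sec:list}}

Let $\beta_j(h)=\binom j{(j+h)/2}$, taken to be zero unless $h\equiv j\pmod2$ and $|h|\le j$. Let $\gamma_j(h)=\beta_{j+1}(h)/(j+1)$. Then
\begin{equation}\label{eq:beta}
\beta_j(h\mp1)=\tfrac12(j+1\pm h)\,\gamma_j(h).
\end{equation}
Expanding $A^a$, $B^b$ and $C^c$ gives
\begin{equation}\label{eq:coef}
[x^h]F(a,b,c)=\sum_l\beta_b(l)\,\beta_a\bigl(\tfrac{h-l}2\bigr)\,\beta_c\bigl(\tfrac{h+l}2\bigr).
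\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(ii)]
Consider $G(a',b',c')=[y^0]\,\eta A^{a'}B^{b'}C^{c'}$, where $b'$ is odd, $a'\le c'$ and $a'\equiv c'\pmod2$. By \eqref{eq:beta}, $[y^l]\,\eta B^{b'}=l\gamma_{b'}(l)$, which vanishes for odd $l$. With $h_\pm=(h\pm l)/2$,
\[
[x^h]G=\sum_{l>0}l\gamma_{b'}(l)\bigl(\beta_{a'}(h_-)\beta_{c'}(h_+)-\beta_{a'}(h_+)\beta_{c'}(h_-)\bigr).
\]
Let $h\ge0$ and let $l>0$ be even. Then $|h_-|\le h_+$, and $h_+-h_-$ is even. For $0\le i\le j$ with $i\equiv j$, the ratio $\beta_j(i+2)/\beta_j(i)=(j-i)/(j+i+2)$ increases with $j$. So each bracket is nonnegative, and $[x^h]G\ge0$.

By \eqref{eq:algebra},
\[
F(a+2,b,c)-F(a,b,c+2)=
\begin{cases}
\delta\bigl(G(a+1,b,c)+G(a,b,c+1)\bigr),& b\text{ odd},\\
\delta\,u\,G(a,b+1,c),& b\text{ even}.
\end{cases}
\]
When $b$ is odd, $a+c$ is odd, so $a+1\le c$. In both cases the difference is $\delta f$, where $[x^{t-1}]f\ge0$ and $[x^t]f=0$. Its coefficients at exponents $\ge t$ sum to $[x^{t-1}]f$, which proves the claim.
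\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
\emph{Product formulas.} Let $a+c=\nu$. By \eqref{eq:beta} and \eqref{eq:coef}, the difference $[x^{t-2}]F(a,b,c)-[x^t]F(a,b,c)$ equals
\begin{align*}
&\ell\bigl(\gamma_a(\ell)\beta_c(\ell)+\beta_a(\ell)\gamma_c(\ell)\bigr)&&\text{if } b=1,\ \ell=(t-1)/2,\\
&\tfrac12\ell\,(\nu+2+2\ell)\,\gamma_a(\ell)\gamma_c(\ell)&&\text{if } b=2,\ \ell=t/2\equiv a+1\!\!\pmod 2,\\
&\tfrac12\ell\,(\nu+2-2\ell)\,\gamma_a(\ell)\gamma_c(\ell)&&\text{if } b=2,\ \ell=t/2-1\equiv a+1\!\!\pmod 2 .
\end{align*}
In the first line, one of the two terms vanishes by parity. In the last line, $\gamma_a(\ell)\gamma_c(\ell)\ne0$ forces $2\ell\le\nu+2$.

So let $g$ be $g_1$ or $g_2$. On each parity class of $i$, with $c=\nu-i$,
\[
g(i)=\frac{\kappa\; i!\,c!}{\bigl(\frac{i+\iota+\ell}2\bigr)!\,\bigl(\frac{i+\iota-\ell}2\bigr)!\,\bigl(\frac{c+\iota'+\ell}2\bigr)!\,\bigl(\frac{c+\iota'-\ell}2\bigr)!}.
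\]
Here $\kappa\ge0$, $\iota,\iota'\in\{0,1\}$ and $0\le\ell\le L:=t/2$ are constant on the class. The reciprocal of the factorial of a negative integer is read as zero. In particular, $g\ge0$.

\emph{Two-step bounds.} We claim that for $2\le i\le\nu/2+1$,
\begin{equation}\label{eq:twostep}
-\frac{4}{i-1}\,g(i)\le g(i)-g(i-2)\le\Bigl(\frac{L^2}{i^2}+\frac3{\nu-i+3}\Bigr)g(i).
\end{equation}
If $i=c+2$, then $g(i-2)=g(i)$ by symmetry. Otherwise $i+\iota\le c+2+\iota'$. In that case, if $g(i)=0$, then either $\kappa=0$ or $i-2+\iota\le\min\{i+\iota,c+\iota'\}<\ell$, and so $g(i-2)=0$. If $g(i)>0$, then
\[
\frac{g(i-2)}{g(i)}=\frac{(i+\iota)^2-\ell^2}{(c+2+\iota')^2-\ell^2}\cdot\frac{(c+1)(c+2)}{i(i-1)} .
\]
The first factor is at most its value at $\ell=0$. So the ratio is at most $(i+1)^2/(i(i-1))\le1+4/(i-1)$. The ratio is also at least
\[
\max\Bigl\{0,\,1-\frac{\ell^2}{i^2}\Bigr\}\frac{(c+1)(c+2)}{(c+3)^2}\ge1-\frac{L^2}{i^2}-\frac3{c+3}.
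\]
This proves \eqref{eq:twostep}.

\emph{One step of the urn.} Let $b\in\{3,4\}$, $g=g_{b-2}$, $1\le j\le\nu/2$ and $c=\nu-j$. By Lemma~\ref{lem:urn},
\begin{align*}
\epsilon^{-1}g_b(j)&=j\,g(j-1)+(\nu+2b-2)\,g(j)+c\,g(j+1),\\
\epsilon^{-1}\nabla g_b(j)&=(j-1)\bigl(g(j)-g(j-2)\bigr)+c\bigl(g(j+1)-g(j-1)\bigr)+(2b-2)\nabla g(j).
\end{align*}
The left inequality in \eqref{eq:twostep} and $2b-2\le6$ give
\[
\epsilon^{-1}j\nabla g_b(j)\ge-4j\,g(j)-4c\,g(j+1)-6j\,g(j-1)\ge-6\,\epsilon^{-1}g_b(j).
\]

The upper bound is trivial if $\varphi(j)=1$. So assume $\varphi(j)<1$. Then $L(L+1)<(j+1)(j+2)$, and hence $L<j+1$. The right inequality in \eqref{eq:twostep}, together with $(j-1)/j^2\le1/(j+1)$ and $j\le c$, gives
\[
\epsilon^{-1}\nabla g_b(j)\le\Bigl(\frac{L^2}{j+1}+9\Bigr)g(j)+c\Bigl(\frac{L^2}{(j+1)^2}+\frac3{c+2}\Bigr)g(j+1).
\]
The first bracket is at most $(\nu+4)\varphi(j)$. The second is at most $\varphi(j)$, because $L/(j+1)\le(L+1)/(j+2)$ and $c\ge\nu/2$. Comparing with the formula for $g_b(j)$ yields $\nabla g_b(j)\le\varphi(j)\,g_b(j)$.
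\end{proof}

\end{document}
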